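# Quadratic Convergence Uniform in the Right-Hand Side and the Starting Point for Non-Lipschitzian Reaction and Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Newton-type method for $Ax+C\max(0,x)^p=b$, where $0<p<1$, $A$ is an $n\times n$ positive definite matrix and $C$ is a positive diagonal matrix. The method converges globally and quadratically, with no nondegeneracy assumption. In exact arithmetic it reaches accuracy $\epsilon$ after
$$O\Big(n^{3/2}\log\frac{n\kappa}{p(1-p)}\Big)+\log_2\log_2\frac1\epsilon$$
linear solves, where $\kappa$ is a known bound on the condition number of a diagonal scaling of $A$. Neither this bound nor the unit in which $\epsilon$ is measured depends on $b$ or on the starting point. For deterministic methods that access $A$ only through products and diagonally modified solves, counting both, the first term cannot be $o(\sqrt n)$.

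**Key words:** Non-Lipschitzian operator, smoothing Newton method, quadratic convergence, complexity.

**AMS Subject Classifications:** 65H10, 65Y20.

## 1 Introduction

This paper concerns the system
$$F(x):=Ax+Cf(x)-b=0,\qquad f_i(x)=\max(0,x_i)^p. \tag{1.1}$$
Here $p\in(0,1)$, $b\in R^n$, $C$ is diagonal with positive diagonal entries, and $v^TAv>0$ for all $v\ne0$. Symmetry of $A$ is not required. Such systems are obtained by discretizing reaction-diffusion problems such as
$$-\Delta u+c\max(0,u)^p=0\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega. \tag{1.2}$$
The reaction term has infinite slope at zero, and the solution may have many components that vanish or are extremely small.

Globally convergent iterations for these problems go back to [2, 3]. For symmetric $A$, Chen [5] rewrote (1.1) as a locally Lipschitzian system and proved that a smoothing Newton method converges globally and superlinearly [5, Theorem 4.3]. That result is asymptotic. Example 4.1 below shows that the order of the method can be exactly $1/p$, and that its iteration count is unbounded as the starting point moves away. Recent globalizations of the semismooth Newton method, such as [1], have a nonasymptotic linear rate, but their superlinear rate is again asymptotic.

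Explicit bounds are known for other methods. Chen, Kelley and Wang obtained $O(\epsilon^{2p-2}\log(1/\epsilon))$ evaluations for gradient and projection methods [6, 8]; see also [7]. For symmetric $A$, interior-point theory [13] gives $O(\sqrt n\log(R/\epsilon))$ linear solves, where $R$ depends on the data and the starting point. Bounds independent of the right-hand side are known for linear programs [14, 15] and for classes of quadratic programs [9, 11]. These results are the closest to ours in spirit. They use a piecewise linear structure, in which finding the active set finishes the computation. System (1.1) has no such structure.

We construct a method whose iterates satisfy
$$\max\{\|x^k-x^*\|,\ \|F(x^k)\|\}\le\gamma\,2^{-2^{k-K}}\qquad(k\ge K) \tag{1.3}$$
**for every $b$ and every starting point**, where $x^*$ is the solution. The constants $\gamma$ and $K$ are explicit and depend only on $A$, $C$, $p$ and the spectral bounds supplied to the method. All but at most $5n$ iterations consist of one linear solve. We know of no earlier estimate of this kind for (1.1).

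Several ingredients come from elsewhere. The Lipschitz reformulation and the combination of a Newton trial step with smoothing follow [5]. Parametrizing the graph of a nonlinearity by switching variables is used in [4], and identifying vanishing components from an error bound is used in [10]. The smoothing procedure is a short-step barrier method in the sense of [13], and counting the scales at which a fast step can fail is an idea from [14, 15]. The additional observation is that the graph of $f$ is almost straight at very small and at very large scales. As a result, restarting quadratic convergence after each difficult scale costs only $O(\log(2/(1-p)))$ iterations.

Section 2 gives a bi-Lipschitz reformulation and analyses a truncated Newton step. Section 3 gives a smoothing procedure whose cost is the same at every scale. Section 4 proves (1.3) and treats two examples. Section 5 proves a lower bound.

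We write $q=1-p$ and $N=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Scalar functions act on vectors componentwise. A *linear solve* is the solution of a system with matrix $AP+Q$, where $P,Q\ge0$ are diagonal and $P+Q$ is nonsingular. Arithmetic operations and powers are exact.

## 2 Bi-Lipschitz Reformulation

Let $S=C^{-1/(1+p)}$. We assume that numbers $0<\lambda\le\Lambda$ are given with
$$v^TSASv\ge\lambda\|v\|^2\quad(v\in R^n),\qquad \|SAS\|\le\Lambda .$$
Put
$$\kappa=\Lambda/\lambda,\qquad L=3\kappa,\qquad M=8nL^3/p,\qquad \sigma=(p/\Lambda)^{1/q},$$
$$B=SAS/\Lambda,\qquad \tilde b=\sigma^{-p}Sb,\qquad g(s)=(\max(0,s)/p)^p .$$
The substitution $x=(\sigma/p)S\xi$ gives
$$\sigma^{-p}SF(x)=B\xi+g(\xi)-\tilde b,\qquad v^TBv\ge\|v\|^2/\kappa,\qquad\|B\|\le1. \tag{2.1}$$

We parametrize the graph of $g$ by
$$(X(t),Y(t))=\begin{cases}(t,\ 0), & t\le0,\\ (pt^{1/p},\ t), & 0\le t\le1,\\ \big(t-q,\ ((t-q)/p)^p\big), & t\ge1.\end{cases}$$
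Then $X$ is an increasing bijection of $R$ and $Y=g\circ X$. Both functions are continuously differentiable away from $0$. At $0$ we use the right derivatives $X'(0)=0$ and $Y'(0)=1$. Everywhere,
$$0\le X',Y'\le1,\qquad X'+Y'\ge1 .$$

On $(0,1)$ we have $Y''=0$ and $X''=(q/p)t^{1/p-2}$. On $(1,\infty)$ we have $X''=0$ and $|Y''|\le(q/p)t^{p-2}$, because $(t-q)/p\ge t$. Since $1/p+p\ge2$, it follows that
$$|X''(t)|+|Y''(t)|\le\frac{\chi(t)}p,\qquad \chi(t):=\frac{\min(t,1/t)^q}{t}\qquad(t>0,\ t\ne1). \tag{2.2}$$
The function $\chi$ is decreasing and $t^2\chi(t)$ is increasing.

Define $H:R^n\to R^n$ by
$$H(t)=BX(t)+Y(t)-\tilde b .$$
By (2.1), $H(t)=0$ if and only if $x=(\sigma/p)SX(t)$ solves (1.1).

**Theorem 2.1** *If $P,Q\ge0$ are diagonal and $P+Q\ge I$, then $\|(BP+Q)^{-1}\|\le L$. Moreover,*
$$L^{-1}\|t-t'\|\le\|H(t)-H(t')\|\le2\|t-t'\|\qquad(t,t'\in R^n), \tag{2.3}$$
*and $H$ has exactly one zero $t^*$.*

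*Proof.* Let $y=(BP+Q)d$. Since $(Pd)^TQd\ge0$, we have $\|Pd\|^2/\kappa\le(Pd)^Ty$. Hence $\|Pd\|\le\kappa\|y\|$ and $\|Qd\|\le(1+\kappa)\|y\|$, so $\|d\|\le\|(P+Q)d\|\le L\|y\|$.

Taking divided differences of $X$ and $Y$ gives $H(t)-H(t')=(BP+Q)(t-t')$ with $0\le P,Q\le I$ and $P+Q\ge I$. This proves (2.3). The range of $H$ is closed by (2.3) and open by invariance of domain, so it is $R^n$. ∎

Let $\xi^*=X(t^*)$ and $y^*=Y(t^*)=\tilde b-B\xi^*$. To pass from an approximation of $\xi^*$ to an approximation of $t^*$, we use
$$\pi(\xi)=\min(\xi,0)+\max(\xi-p,0)+\min(\max(\tilde b-B\xi,0),1).$$
Inspection of the three branches shows that $\pi(\xi^*)=t^*$. The sum of the first two terms is 1-Lipschitz, and so is the third term. Therefore
$$\|H(\pi(\xi))\|\le4\|\xi-\xi^*\|. \tag{2.4}$$

Now let $r=\|H(t)\|>0$ and $\delta=Lr$, so that $\|t-t^*\|\le\delta$. Put $J=\{i\in N:|t_i|\le2\delta\}$. Let $\bar t_i=0$ for $i\in J$ and $\bar t_i=t_i$ otherwise. The *truncated Newton step* is
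$$\mathcal N(t)=\bar t-(BP+Q)^{-1}H(\bar t),\qquad P=\operatorname{diag}X'(\bar t),\quad Q=\operatorname{diag}Y'(\bar t).$$

Put $s_i=|t_i^*|$. We call $r>0$ *critical* if it lies in one of the intervals
$$I_i=[M^{-2}s_i,\ M^2s_i],\qquad s_i>0 .$$
These intervals are used only in the analysis.

**Theorem 2.2** *Suppose that $r=\|H(t)\|>0$ is not critical. Let $s_-$ be the largest $s_i$ below $r$, or $0$ if there is none. Let $s_+$ be the smallest $s_i$ above $r$, or $\infty$ if there is none, and set $\chi(\infty)=0$. Then*
$$\|H(\mathcal N(t))\|\le M\max\{s_-,\ \chi(s_+)r^2\}\le r/M. \tag{2.5}$$

*Proof.* Let $R_i^X=X(t_i^*)-X(\bar t_i)-X'(\bar t_i)(t_i^*-\bar t_i)$, and define $R_i^Y$ in the same way. Then $(BP+Q)(\mathcal N(t)-t^*)=BR^X+R^Y$. Theorem 2.1 gives
$$\|H(\mathcal N(t))\|\le2L\sum_{i\in N}\big(|R_i^X|+|R_i^Y|\big). \tag{2.6}$$

If $i\in J$, then $s_i\le3\delta<M^2r$. Since $r$ is not critical, this forces $s_i\le s_-$. Also
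$$|R_i^X|+|R_i^Y|=|X(t_i^*)|+|Y(t_i^*)-t_i^*|\le2s_- .$$

If $i\notin J$, then $t_i$ and $t_i^*$ have the same sign and $s_i>\delta>r$, so $s_i\ge s_+$. For $t_i<0$ both remainders vanish. For $t_i>0$ the segment between $t_i$ and $t_i^*$ lies in $[2s_i/3,\infty)$. Since $\chi(2s_i/3)\le\frac94\chi(s_i)$, (2.2) gives
$$|R_i^X|+|R_i^Y|\le\frac9{8p}\chi(s_+)(t_i-t_i^*)^2 .$$

Thus the right side of (2.6) is at most $4nLs_-+\frac{9}{4p}L^3\chi(s_+)r^2$. This proves the first inequality in (2.5). The second follows from $s_-<r/M^2$, $s_+>M^2r$ and $\chi(s)\le1/s$. ∎

## 3 Smoothing on a Box

In this section we reduce the residual by the factor $M$ at a cost that does not depend on $t$ or $b$. Fix $t$ with $r=\|H(t)\|>0$, and let $\delta=Lr$.

Write $X=U-V$, where $U(s)=\max(X(s),0)$ and $V(s)=\max(-s,0)$. Consider the box of all $w=(u,v)\in R^{2n}$ with
$$U(t_i-\delta)\le u_i\le U(t_i+\delta),\qquad V(t_i+\delta)\le v_i\le V(t_i-\delta)\qquad(i\in N).$$
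It lies in the nonnegative orthant and contains $w^*=(U(t^*),V(t^*))$. Let $w^0$ be its centre and let $W=\operatorname{diag}(W_j)$ contain its half-widths. Then $0\le W_j\le\delta$ and $W_j\le w_j^0$. Put
$$E=(I,\ -I),\qquad T(w)=E^T(BEw-\tilde b)+(g(u),0).$$

**Proposition 3.1** *For every $w$ in the box,*
$$(w-w^*)^TT(w)\ge\|Ew-\xi^*\|^2/\kappa. \tag{3.1}$$
*Moreover, $\|WT(w^0)\|\le7\sqrt n\,\delta^2$.*

*Proof.* We have $Ew^*=\xi^*$ and $T(w^*)=(0,y^*)$. Hence $(w-w^*)^TT(w^*)=v^Ty^*\ge0$, and (3.1) follows from (2.1) and the monotonicity of $g$.

Next, $\|Ew^0-\xi^*\|\le2\sqrt n\,\delta$. Both $g(u_i^0)$ and $y_i^*$ lie in $[Y(t_i-\delta),Y(t_i+\delta)]$, so they differ by at most $2\delta$. Therefore $\|T(w^0)-T(w^*)\|\le5\sqrt n\,\delta$. If $W_{n+i}>0$, then $t_i<\delta$ and so $y_i^*\le2\delta$. Thus $\|WT(w^*)\|\le2\sqrt n\,\delta^2$, and the second claim follows. ∎

For $\mu>0$ and $\zeta\in(-1,1)^{2n}$, define the smoothing function
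$$G(\zeta,\mu)=\mu^{-1}WT(w^0+W\zeta)+\beta(\zeta),\qquad\beta(s)=\frac1{1-s}-\frac1{1+s}.$$
It is the sum of an affine map and the componentwise map with components
$$\psi_j(s)=\begin{cases}\beta(s)+\mu^{-1}W_j\,g(w_j^0+W_js), & j\le n,\\ \beta(s), & j>n.\end{cases}$$
Its Jacobian is the positive definite matrix
$$\mu^{-1}WE^TBEW+D,\qquad D=\operatorname{diag}(\psi_j'(\zeta_j)).$$

A Newton step $d$ for $G(\cdot,\mu)=0$ costs one linear solve. Indeed, $\eta=EWd$ satisfies
$$(I+ZB)\eta=-EWD^{-1}G,\qquad Z=\mu^{-1}EWD^{-1}WE^T,$$
and then $d=-D^{-1}(G+\mu^{-1}WE^TB\eta)$. The matrix $Z$ is diagonal, and its diagonal is positive because $W_i+W_{n+i}>0$.

Put $\rho_j=(\psi_j')^{-1/2}$ and $\nu(\zeta,\mu)=\|D^{-1/2}G(\zeta,\mu)\|$. The next proposition is the usual self-concordance estimate. We include the proof because $B$ need not be symmetric.

**Proposition 3.2** *Suppose that $\nu=\nu(\zeta,\mu)\le1/4$, and let $d$ be the Newton step. Then $\zeta+d\in(-1,1)^{2n}$ and*
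$$\nu(\zeta+d,\mu)\le\tfrac53\nu^2 .$$
*Moreover, $\|E(w^0+W\zeta)-\xi^*\|\le2\sqrt{n\kappa\mu}$.*

*Proof.* We have $\psi_j'(s)\ge(1-|s|)^{-2}$. Using $|g''(u)|=qg'(u)/u$ and $w_j^0+W_js\ge W_j(1+s)$, we obtain $|\psi_j''(s)|\le2\psi_j'(s)/(1-|s|)$. Hence $\rho_j$ is 1-Lipschitz and $\rho_j(s)\le1-|s|$.

Let $a_j=|d_j|/\rho_j(\zeta_j)$. Multiplying the Newton equation by $d^T$ gives
$$\|a\|^2+\|EWd\|^2/(\kappa\mu)\le\|a\|\nu .$$
Thus
$$\|a\|\le\nu,\qquad\|EWd\|\le\nu\sqrt{\kappa\mu}. \tag{3.2}$$
In particular, $\zeta+d$ lies in the open cube.

For $0\le\tau\le1$, the ratio $\rho_j(\zeta_j+\tau d_j)/\rho_j(\zeta_j)$ lies in $[1-\tau a_j,1+\tau a_j]$. The affine part of $G$ leaves no remainder, so
$$|G_j(\zeta+d,\mu)|\le\frac{a_j}{\rho_j(\zeta_j)}\int_0^1\big((1-\tau a_j)^{-2}-1\big)\,d\tau=\frac{a_j^2}{(1-a_j)\rho_j(\zeta_j)} .$$
It follows that $\nu(\zeta+d,\mu)\le\nu^2(1+\nu)/(1-\nu)\le\frac53\nu^2$.

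For the last claim, consider the infinite Newton sequence from $\zeta$ with $\mu$ fixed. Its values of $\nu$ satisfy $\nu_l\le\frac14(5/12)^l$, so $\sum_l\nu_l<1/2$. The steps are summable, and each $\rho_j$ stays above half its initial value. The sequence therefore converges to a zero $\hat\zeta$ of $G(\cdot,\mu)$ in the open cube.

Write $\hat w=w^0+W\hat\zeta$ and $w^*=w^0+W\zeta^*$ with $\zeta^*\in[-1,1]^{2n}$. For $|s|<1$ and $|s'|\le1$ we have $(s-s')\beta(s)\ge-1$. Hence (3.1) yields
$$\|E\hat w-\xi^*\|^2/\kappa\le-\mu(\hat\zeta-\zeta^*)^T\beta(\hat\zeta)\le2n\mu .$$
By (3.2), $\|EW(\hat\zeta-\zeta)\|\le\frac12\sqrt{\kappa\mu}$. Since $\sqrt{2n}+\frac12\le2\sqrt n$, the claim follows. ∎

We can now define the smoothing procedure. Let
$$\theta=\frac1{12\sqrt n},\qquad m=\lceil52\sqrt n\,\ln M\rceil,\qquad\zeta^0=0,\qquad\mu_0=20\sqrt n\,\delta^2 .$$
For $l=0,\dots,m-1$, obtain $\zeta^{l+1}$ from $\zeta^l$ by one Newton step for $G(\cdot,\mu_l)=0$, and set $\mu_{l+1}=\mu_l/(1+\theta)$. Return
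$$\mathcal S(t)=\pi\big(E(w^0+W\zeta^m)\big).$$

**Theorem 3.1** *The point $\mathcal S(t)$ is well defined, costs $m$ linear solves, and satisfies $\|H(\mathcal S(t))\|\le\|H(t)\|/M$.*

*Proof.* We show that $\nu(\zeta^l,\mu_l)\le1/4$ for all $l$. For $l=0$ this follows from Proposition 3.1, $\beta(0)=0$ and $D\ge2I$. Observe that
$$G(\zeta,\mu/(1+\theta))=(1+\theta)G(\zeta,\mu)-\theta\beta(\zeta).$$
Decreasing $\mu$ does not increase $\rho_j$, and $\rho_j|\beta|\le1$. By Proposition 3.2,
$$\nu(\zeta^{l+1},\mu_{l+1})\le\frac{13}{12}\cdot\frac5{48}+\theta\sqrt{2n}<\frac14 .$$

Since $\ln(1+\theta)\ge1/(13\sqrt n)$, we have $\mu_m\le\mu_0M^{-4}$. Now (2.4) and Proposition 3.2 give
$$\|H(\mathcal S(t))\|\le8\sqrt{n\kappa\mu_m}\le108\,n^{3/4}\kappa^{3/2}M^{-2}r\le r/M. \qquad ∎$$

## 4 An algorithm and two examples

**Algorithm 4.1** *Choose any $t^0\in R^n$. For $k\ge0$, put $r_k=\|H(t^k)\|$ and stop if $r_k=0$.*

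1. *Compute $\mathcal N(t^k)$. If $\|H(\mathcal N(t^k))\|\le r_k/2$, set $t^{k+1}=\mathcal N(t^k)$.*
2. *Otherwise, set $t^{k+1}=\mathcal S(t^k)$.*

The approximate solutions of (1.1) are $x^k=(\sigma/p)SX(t^k)$. Every $x^0\in R^n$ corresponds to exactly one $t^0$. If the algorithm stops, we extend the sequence by its last term.

**Theorem 4.1** *Let*
$$K=n(4\log_2M+1)+(n+1)\log_2(16/q).$$
*For every $b\in R^n$ and every $t^0\in R^n$, Algorithm 4.1 is well defined and has the following properties.*

1. *$r_{k+1}\le r_k/2$ for all $k$, and Step 2 is performed at most $5n$ times in the entire run.*
2. *$r_k\le2^{-2^{k-K}}$ for all $k\ge K$.*
3. *$t^k\to t^*$ and $(x^k,f(x^k))\to(x^*,f(x^*))$ Q-quadratically.*

*The Q-quadratic constants in part 3 may depend on $b$.*

*Proof.* **Part 1.** The halving follows from the test in Step 1 and Theorem 3.1. By Theorem 2.2, Step 2 is performed only when $r_k$ is critical. Each use divides the residual by at least $M$, and the endpoints of $I_i$ have ratio $M^4$. Hence each $I_i$ accounts for at most five uses.

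**Part 2.** We may assume $r_k>0$. For $j\le k$ put
$$\ell_j=\log_2(1/r_j),\qquad\Phi_j=\log_2\max(1,\ell_j).$$
The sequence $\Phi_j$ is nonnegative and nondecreasing. By part 1, at most $n(4\log_2M+1)$ of the residuals are critical.

The noncritical numbers form at most $n+1$ intervals, which we call *gaps*. The numbers $s_-$ and $s_+$ are constant on each gap, and the indices of the residuals in a given gap are consecutive. We claim that if $r_j,\dots,r_{j+l}$ lie in one gap, then
$$\Phi_{j+l}-\Phi_j\ge(l+1)-\log_2(16/q). \tag{4.1}$$

If $2^lq<8$, the right side is negative and there is nothing to prove. So assume $2^lq\ge8$.

For $j\le i<j+l$, Step 1 is accepted at $t^i$, and $r_{i+1}>Ms_-$ because $r_{i+1}$ is still in the gap. Therefore (2.5) gives $r_{i+1}\le M\chi(s_+)r_i^2$. In particular, $s_+<\infty$. With $\vartheta=M\chi(s_+)r_j$, induction gives
$$r_{j+l}\le\vartheta^{\,2^l-1}r_j. \tag{4.2}$$

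Let $d=\log_2(s_+/r_j)$ and $a=\max(1,|\ell_j|)$. Then $d>2\log_2M\ge1$ and $|\ell_j|\le d+|\log_2s_+|$. By the definition of $\chi$,
$$\log_2\frac1\vartheta=d-\log_2M+q|\log_2s_+|\ \ge\ \frac q2\big(d+|\log_2s_+|\big)\ \ge\ \frac{qa}2 .$$
This holds whether $s_+$ is small or large, and it is the source of the uniformity in $b$. Substituting in (4.2), and using $\ell_j\ge-a$, we obtain
$$\ell_{j+l}\ge\ell_j+(2^l-1)\frac{qa}2\ge\Big(2^{l-1}q-\frac32\Big)a\ge2^{l-2}qa .$$
Since $\log_2a\ge\Phi_j$, this proves (4.1).

Now sum (4.1) over the gaps visited by $r_0,\dots,r_k$. The result is $\Phi_k\ge k+1-K$. For $k\ge K$ this is positive, so $\ell_k\ge2^{k+1-K}$. Part 2 follows.

**Part 3.** Unless the algorithm stops, $r_k$ eventually lies in the lowest gap. There $s_-=0$, and (2.5) gives $r_{k+1}\le M\chi(s_+)r_k^2$. By (2.3), $r_k$ lies between fixed positive multiples of $\|t^k-t^*\|$. The same is true of $\|x^k-x^*\|+\|f(x^k)-f(x^*)\|$, because $X$ and $Y$ are nondecreasing and $1\le X'+Y'\le2$. ∎

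**Corollary 4.1** *Let $\gamma=\max\{L\Lambda^{-1/q}\|S\|,\ \sigma^p\|S^{-1}\|\}$. Then (1.3) holds. For $0<\epsilon\le1/2$, every $b$ and every starting point, Algorithm 4.1 finds $x$ with $\|x-x^*\|\le\gamma\epsilon$ and $\|F(x)\|\le\gamma\epsilon$ after at most*
$$5nm+K+1+\log_2\log_2\frac1\epsilon=O\Big(n^{3/2}\log\frac{n\kappa}{p(1-p)}\Big)+\log_2\log_2\frac1\epsilon \tag{4.3}$$
*linear solves. The implied constant is absolute.*

*Proof.* By (2.1), (2.3) and $\sigma/p\le\Lambda^{-1/q}$, both errors are at most $\gamma r_k$. Take $k=\lceil K+\log_2\log_2(1/\epsilon)\rceil$ in Theorem 4.1. ∎

**Remark 4.1** Nothing is lost at moderate accuracy. For $\epsilon<r_0$, the residual falls below $\epsilon$ within $1+\log_2(r_0/\epsilon)$ iterations, of which at most $1+\log_M(r_0/\epsilon)$ use Step 2. So the algorithm also satisfies the interior-point type bound $O(\sqrt n\log(Mr_0/\epsilon))$.

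The first example shows that the method of [5] satisfies neither part 2 nor, for $p>1/2$, part 3 of Theorem 4.1.

**Example 4.1** Let $n=1$, $A=C=1$ and $b=0$. For $y>0$, the system in [5] is $x+y=0$, $x-y^{1/p}=0$. A Newton step from $(-y,y)$ leads to $(-y^+,y^+)$, where
$$y^+=\frac{q\,y^{1/p}}{p+y^{q/p}}\in(0,qy).$$
The residual $y+y^{1/p}$ is multiplied by at most $q$. Hence every such step is accepted when the acceptance parameter of [5] satisfies $\eta\ge q$; the value used there is $0.96$.

As $y\to0$ we have $y^+\sim(q/p)y^{1/p}$, so the order is exactly $1/p$. For $y\ge1$ we have $y^+\ge qy/2$, so at least $\log y^0/\log(2/q)$ iterations are needed to reach $y\le1$ from $y^0>1$.

The second example shows that, for the model problem, the first term of (4.3) can be made logarithmic. In this bound the order is $\alpha=\min(2,1/p)$ and the size of $b$ enters.

**Example 4.2** Suppose that $A$ is irreducible with nonpositive off-diagonal entries, and that $b\ge0$, $b\ne0$. We show that $O(\log(M(1+\|\tilde b\|)))$ linear solves, with a constant depending only on $p$, produce a point $t^0$ from which Step 2 is never used and
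$$r_k\le2^{-\alpha^k}\qquad(k\ge0). \tag{4.4}$$

For every diagonal $D\ge0$, the matrix $B+D$ is an irreducible nonsingular M-matrix, so its inverse is positive. Writing $g(\xi^*)=D\xi^*$ shows that $0\le\xi^*\le\xi^0:=B^{-1}\tilde b$. Apply the classical Kačanov iteration
$$(B+D_l)\xi^{l+1}=\tilde b,\qquad D_l=\operatorname{diag}\big(g(\xi_i^l)/\xi_i^l\big),$$
whose iterates are positive. If $0\le\xi^l-\xi^*\le q^l\xi^0$, the weighted arithmetic-geometric mean inequality and $B\xi^0\ge0$ give
$$0\le(B+D_l)(\xi^{l+1}-\xi^*)=D_l\big((\xi^*)^p(\xi^l)^q-\xi^*\big)\le qD_l(\xi^l-\xi^*)\le q^{l+1}(B+D_l)\xi^0 .$$
By induction, $0\le\xi^l-\xi^*\le q^l\xi^0$ for all $l$. By (2.4), $\|H(\pi(\xi^l))\|\le4\kappa q^l\|\tilde b\|$. After the stated number of solves, $t^0=\pi(\xi^l)$ therefore satisfies $r_0\le(6M)^{-1/(\alpha-1)}$.

Consider (2.6) at any point whose residual $r$ satisfies this bound. Then $3\delta\le1$. For $i\in J$ we have $0\le t_i^*\le3\delta$, so $R_i^Y=0$ and $|R_i^X|\le9\delta^\alpha$. For $i\notin J$ the segment between $t_i$ and $t_i^*$ lies in $[\delta,\infty)$. There $|X''|+|Y''|\le\delta^{\alpha-2}/p$, by the formulas preceding (2.2). Hence
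$$\|H(\mathcal N(t))\|\le2L\Big(9n+\frac1{2p}\Big)\delta^\alpha\le3Mr^\alpha\le r/2 .$$
Thus Step 1 is always accepted. The numbers $(3M)^{1/(\alpha-1)}r_k$ start at or below $1/2$, and each is at most the $\alpha$-th power of the preceding one. This proves (4.4).

The five-point scheme for (1.2) on the unit square with mesh size $h$ satisfies these hypotheses. For fixed $p$ and $c>0$, the numbers $M$, $\|\tilde b\|$ and $\gamma$ are bounded by powers of $1/h$. Accuracy $\epsilon$ is therefore reached with $O(\log(1/h))+\log_\alpha\log_2(1/\epsilon)$ linear solves.

## 5 A lower bound

Without sign conditions, the first term of (4.3) must grow polynomially with $n$, even for symmetric and well-conditioned $A$.

A *query* consists of a vector $v$ and diagonal matrices $P,Q\ge0$ with $P+Q$ nonsingular. Its *answer* is the pair $(a,Aa)$, where $(PA+Q)a=v$. The choice $P=0$, $Q=I$ gives a product with $A$. A linear solve $(AP+Q)d=v'$ is obtained from the query with $v=Pv'$, since then $Pd=a$ and $Qd=v'-Aa$.

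We allow a method to know $b$, $C$ and $p$ and to perform arbitrary computations, but to access $A$ only through queries. Algorithm 4.1 is such a method, and it makes a bounded number of queries per linear solve. The proof below uses a resisting oracle in the manner of [12]. We write $e_i$ for the coordinate vectors.

**Theorem 5.1** *Let $k\ge1$, $n\ge202k^2$, $C=I$ and $b=-4^{-p/q}e_1$. For every deterministic method that makes fewer than $k$ queries, there is a symmetric $A$ with spectrum in $[1/2,3/2]$ for which the output $\hat x$ satisfies*
$$\|\hat x-x^*\|\ge64^{-k}\|b\| .$$

*Proof.* After the method stops, append product queries with $v=\hat x$ until there are $k$ queries. Choose disjoint index sets $N_0,\dots,N_k$ of size $100k+1$, with $1\in N_0$. We construct matrices
$$A_0=I,\qquad A_{j+1}=A_j+\tfrac18\big(z_jy_j^T+y_jz_j^T\big).$$
Here $z_j$ is a unit vector supported in $N_j$, and $y_j$ is supported in $N_{j+1}$ with $\|y_j\|\le\sqrt2$. Separating the even and odd terms shows that $\|A_j-I\|\le\sqrt2/4<1/2$.

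Let $x^{(j)}$ solve (1.1) with matrix $A_j$. It vanishes outside $N_0\cup\dots\cup N_j$. Let $\mathcal K_j$ be the span of the vectors $a$ in the first $j$ answers for $A_j$. Let $d_j$ be the distance between the restrictions of $x^{(j)}$ and of $\mathcal K_j$ to $N_j$. We have $d_0=\|b\|$, and we shall arrange that $d_{j+1}\ge d_j/64$.

Choose $z_j$ orthogonal to $\mathcal K_j$ with $z_j^Tx^{(j)}=d_j$. Let $(P,Q,v)$ be the next query. Let $\mathcal U\subset R^{N_{j+1}}$ be spanned by the restrictions of $\mathcal K_j$ and of $(P+Q)^{-1}v$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. Since
$$\sum_{i\in N_{j+1}}\|\Pi e_i\|^2=\dim\mathcal U\le k,$$
there are distinct $i,i'\in N_{j+1}$ with $\|\Pi e_i\|,\|\Pi e_{i'}\|\le1/10$. Put
$$y_j=(I-\Pi)(e_i-e_{i'}),\qquad\mathcal U'=\mathcal U+\operatorname{span}\{(P+Q)^{-1}Py_j\}.$$
Interchanging $i$ and $i'$ does not change $\mathcal U'$, and $\dim\mathcal U'\le\dim\mathcal U+1$. We may therefore assume that
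$$\operatorname{dist}(e_i,\mathcal U')^2\ge1-\tfrac1{100}-\tfrac12=0.7^2 .$$

The matrices $A_{j+1}$ and $A_j$ agree on $\mathcal K_j$. Thus the first $j$ answers, and hence the next query, are unchanged. On $N_{j+1}$ the new answer satisfies $(P+Q)a+\frac18(z_j^Ta)Py_j=v$. So the restriction of $\mathcal K_{j+1}$ to $N_{j+1}$ is contained in $\mathcal U'$.

Strong monotonicity with constant $1/2$ gives
$$\|x^{(j+1)}-x^{(j)}\|\le2\|(A_{j+1}-A_j)x^{(j)}\|\le d_j/2,\qquad\|x^{(j+1)}\|\le2\|b\| .$$
Hence $\tau=\frac18z_j^Tx^{(j+1)}$ satisfies $d_j/16\le\tau\le\|b\|$.

On $N_{j+1}$ we have $x^{(j+1)}=\varphi(-\tau y_j)$, where $\varphi$ is the inverse of $s\mapsto s+\max(0,s)^p$. The function $\varphi$ is 1-Lipschitz, equals the identity on $(-\infty,0]$, and satisfies $0\le\varphi(\tau)\le\tau^{1/p}\le\tau/4$. Also $\|y_j-(e_i-e_{i'})\|\le0.2$. The restriction of $x^{(j+1)}$ to $N_{j+1}$ is therefore within $0.45\tau$ of $-\tau e_i$, and
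$$d_{j+1}\ge(0.7-0.45)\tau\ge d_j/64 .$$

Finally, take $A=A_k$. Since $\hat x\in\mathcal K_k$, we obtain $\|\hat x-x^*\|\ge d_k\ge64^{-k}\|b\|$. ∎

**Remark 5.1** Fix $p$ and take $k=\lfloor\sqrt{n/202}\rfloor$. On the class in Theorem 5.1 we may take $\kappa=3$, and $\gamma$ depends only on $p$. Some accuracy $\epsilon$ with $\log_2\log_2(1/\epsilon)=O(\log n)$ then requires $k$ queries. Hence no deterministic method in this model satisfies (4.3), with queries counted, when the first term is replaced by $o(\sqrt n)$. The gap between $\sqrt n$ and $n^{3/2}\log n$ remains open.
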